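# A critical dimension for multi-resolution Kalman filtering of dissipative models with Matérn innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable spatio-temporal filters replace the Kalman covariance by an approximation whose error after many time steps is usually unknown. We study the cost of filtering to a prescribed accuracy. The models are explicit discretizations of dissipative partial differential equations of even order $p$, with smooth coefficients and moderate advection, on a periodic $d$-dimensional grid of $n$ points. The innovations are Matérn fields of any smoothness, whose range may be as large as the domain. Point observations may be placed arbitrarily in space and time.

Let $\theta=\max\{1,2p/(p+d)\}$. For every $\eta>0$, we construct a deterministic multi-resolution filter that returns the filtering means, and products with the filtering covariance, to accuracy $\varepsilon$ at every time. Its memory and its amortized cost per step are $n^{\theta+\eta}$, up to a factor polylogarithmic in $n$, in $1/\varepsilon$, and in a bound on the observation precisions and the growth of the dynamics. Conversely, for a constant-coefficient model, every deterministic filter with a sufficiently small inverse-polynomial error needs $n^{\theta-o(1)}$ bits. For such advection–diffusion models, accurate filtering therefore has almost linear cost when $d\ge2$, whereas on a circle the optimal memory exponent is $4/3$.

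## 1 Introduction

Satellites and other moving instruments observe environmental fields at locations that change from one time to the next. A standard statistical description combines a discretized partial differential equation (PDE) with spatially correlated model error. The Kalman filter (Kalman, 1960) solves the resulting on-line inference problem exactly, but it stores a dense $n\times n$ covariance matrix for a grid of size $n$.

Jurek and Katzfuss (2021) introduced a multi-resolution filter (MRF) that stores $O(nN)$ numbers and takes $O(nN^2)$ operations per step, where $N$ is a tuning parameter. They proved that its sparsity survives the filtering cycle, and they tested its accuracy on advection–diffusion models with Matérn innovations. Their work leaves open how large $N$ must be, and whether any filter of nearly linear cost can stay close to the Kalman filter in these models.

Later Vecchia filters (Jurek and Katzfuss, 2022; Nag and Katzfuss, 2026) are simpler or empirically more accurate. The accuracy guarantees known to us concern individual factorizations or different settings. Sparse Cholesky factorizations are provably accurate for purely spatial elliptic models (Schäfer, Sullivan and Owhadi, 2021; Schäfer, Katzfuss and Owhadi, 2021). Spectral filters are fast for constant coefficients and complete data (Sigrist et al., 2015). Off-diagonal rank bounds are available for time-invariant Riccati equations (Massei and Saluzzi, 2024). Cheng et al. (2026) prove time-uniform bounds for localized ensemble filters in weakly coupled systems without model error.

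The main obstacle is the spatial correlation of the innovations. Their large-scale part is renewed at every step and is shared by distant sensors. If the sensors move, the fine-scale features that they visit become dependent across the whole domain.

Here, we construct a space-time multi-resolution filter (STMRF) that accounts for this dependence. It uses two kinds of knots: very coarse averages of the increments at *every* time step, and finer snapshots at *occasional* time steps. Together they screen the posterior for every observation design. Balancing their numbers gives the exponent
$$\theta=\max\Big\{1,\frac{2p}{p+d}\Big\},$$
where $p=2$ for diffusion. Theorem 1 shows that this exponent can be approached in both memory and amortized time, under the assumptions of Section 2. Theorem 2 shows that the memory exponent cannot be lowered for deterministic filters with inverse-polynomial accuracy. In this sense, almost linear filtering is possible exactly when $d\ge p$.

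Section 2 specifies the model, Section 3 presents the filter, and Section 4 states its properties. Section 5 discusses related methods, and Section 6 concludes. All proofs are in Appendix A.

## 2 Spatio-temporal state-space models and filtering inference

### 2.1 Spatio-temporal state-space model

The grid is $(\mathbb Z/L\mathbb Z)^d$, where $L$ is a power of two and $n=L^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Inequalities between symmetric matrices refer to the positive-semidefinite order. Let $\nabla_i$ be the forward difference in direction $i$, fix an even $p\ge2$, and set
$$\Lambda=\textstyle\sum_i\nabla_i'\nabla_i,\qquad D=\Lambda^{p/2},\qquad \gamma=n^{-1/(p+d)}.$$
Up to a horizon $T\le\infty$, the model is
$$y_t=H_tx_t+v_t,\quad v_t\sim\mathcal N(0,R_t),\qquad\quad x_t=A_tx_{t-1}+w_t,\quad w_t\sim\mathcal N(0,Q_t),$$
with independent noise terms and $x_0=0$. Thus the initial distribution is $x_1\sim\mathcal N(0,Q_1)$. The data and the model for time $t$ are revealed at time $t$, with sparse matrices given in sparse form.

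Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $p$, the smoothness, and the constants in the following assumptions. They do not depend on $n$, $T$, $\kappa$, or the bound $\Theta\ge2$.

**Assumption 1 (point observations).** *Each row of $H_t$ has one nonzero entry, there are $O(n)$ rows, and $R_t$ is diagonal. The diagonal matrix $V_t=H_t'R_t^{-1}H_t$ satisfies $\|V_t\|\le\Theta$.*

No coverage or regularity of the design is required.

**Assumption 2 (innovations).** *For some inverse range $\kappa\in[1/L,1]$, one of the following holds.*

*(a) Markov case: $Q_t^{-1}$ has stencil radius $r_Q=O(1)$, and $Q_t^{-1}\asymp(\kappa^2I+\Lambda)^s$ for an integer $s\ge1$. Stationarity is not required.*

*(b) Matérn case: $Q_t=\sigma_t^2Q$ with $\sigma_t\asymp1$, where $Q$ is the periodic Matérn covariance of smoothness $\nu>0$ evaluated on the grid. That is, $Q$ has Fourier symbol*
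$$q_\alpha(\xi;\kappa)=\sum_{k\in\mathbb Z^d}(\kappa^2+|\xi+2\pi k|^2)^{-\alpha},\qquad \alpha=\nu+d/2 .$$
*In this case we put $s=\lfloor\alpha\rfloor+1$.*

An overall variance factor can be removed by rescaling the state.

**Assumption 3 (dissipative evolution).** *We have $A_t=I-a_tD-F_t$, where:*

1. *$a_t$ is multiplication by a field with $a_*\le a_t\le(2-a_*)/\|D\|$, for a constant $a_*>0$.*
2. *$F_t$ is a sum of boundedly many terms $\gamma^{p-|\beta|}f\,\nabla^\beta$ with $|\beta|<p$, each possibly composed with a bounded shift.*
3. *Every coefficient field $f$, including $a_t$, satisfies $\max|\nabla^\beta f|\le CL^{-|\beta|}$ for $0\le|\beta|\le s$.*
4. *The map $(w_1,\dots,w_t)\mapsto(x_1,\dots,x_t)$ has norm at most $\Theta$ for all $t\le T$.*

Parts 1–3 hold for an explicit finite-difference scheme for a fixed smooth PDE with isotropic leading term, with a stable time step proportional to $L^{-p}$. For $p=2$, they allow the Péclet number to grow like $L^{2/(d+2)}$. No regularity in time is needed.

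If the $A_t$ have nonnegative entries and row sums at most $1-\zeta$, then part 4 holds with $\Theta=\sqrt n\min\{T,1/\zeta\}$. Our bounds involve only $\log\Theta$. They therefore cover weakly damped models on an infinite horizon and undamped models on polynomially long horizons.

### 2.2 Filtering inference using the Kalman filter

The filtering distribution is $\mathcal N(\mu_{t|t},\Sigma_{t|t})$, where
$$\begin{aligned}\mu_{t|t-1}&=A_t\mu_{t-1|t-1},&\Sigma_{t|t-1}&=A_t\Sigma_{t-1|t-1}A_t'+Q_t,\\ \mu_{t|t}&=\mu_{t|t-1}+\Sigma_{t|t}H_t'R_t^{-1}(y_t-H_t\mu_{t|t-1}),\quad&\Sigma_{t|t}^{-1}&=\Sigma_{t|t-1}^{-1}+V_t .\end{aligned}\tag{1}$$

A *filter* is an on-line algorithm that can access the past only through its own memory. It is *$\varepsilon$-accurate* if, for all admissible designs, all data and all $t\le T$, its output satisfies
$$\big|\Sigma_{t|t}^{-1/2}(\hat\mu_{t|t}-\mu_{t|t})\big|\le\varepsilon\max_{k\le t}|R_k^{-1/2}y_k| .$$

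We also use the posterior precision of the whole trajectory $x_{1:t}$. It is $K=K_0+V$, where $V=\operatorname{blockdiag}(V_1,\dots,V_t)$ and
$$u'K_0u=\sum_{k=1}^t(u_k-A_ku_{k-1})'Q_k^{-1}(u_k-A_ku_{k-1}),\qquad u_0=0 .$$
The last diagonal block of $K^{-1}$ is $\Sigma_{t|t}$. We suppress the dependence of $K$, and of matrices derived from it, on $t$. We write $\partial u_k=u_k-u_{k-1}$.

## 3 The space-time multi-resolution filter (STMRF)

### 3.1 Overview

We describe the filter under Assumption 2(a). Appendix A.5 reduces case (b) to this case.

> **Algorithm 1: STMRF.** Set $\hat\mu_{0|0}=0$. For $t=1,2,\dots$:
>
> 1. **Forecast step.** Compute $\hat\mu_{t|t-1}=A_t\hat\mu_{t-1|t-1}$, and add the knots for time $t$ (Section 3.2).
> 2. **Update step.** Evaluate the mean update in (1), using Algorithm 2 for the product with $\Sigma_{t|t}$.
> 3. **Closing step.** Pass each expiring block to the next coarser resolution (Section 3.3).

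Old information is kept only at coarse resolutions. Each contribution is approximated once per resolution, however long the filter runs.

### 3.2 Partitioning and knots

Fix an integer $M\ge2$ and a sufficiently small constant $c_0\le1$. Let $J$ be the largest power of two with $J^{dM}\le c_0/\gamma$. We may assume $J\ge2$, since otherwise $n$ is bounded and (1) can be used directly. For resolutions $m=0,\dots,M$, put
$$\lambda_m=J^{d(M-m)},\qquad\tau_m=\lambda_m^p,\qquad\ell_m=\lambda_m^{1+p/d},\qquad\kappa_m=\kappa+1/\ell_m .$$
Then $\ell_0\le L\le C_M\ell_0$, where $C_M$ denotes a constant that may also depend on $M$. A *cell* at resolution $m$ is the product of an aligned cube of side $\ell_m$ and a time interval $((k-1)\tau_m,k\tau_m]$.

Let $P_hv$ list the sums of $v$ over the aligned cubes of side $h$, each divided by $h^{d/2}$. Let $\nabla_{h,i}v=\{v(\cdot+he_i)-v\}/h$. The knots are linear functionals of a trajectory $u$. At resolution $M$ they are its point values. At resolution $m<M$ they are the entries of:

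- the **increments** $\kappa_m^sP_{\ell_m}\partial u_k$, for every $k\le t$;
- the **snapshots** $\tau_m^{-1/2}\Psi_mu_k$, for every multiple $k\le t$ of $\tau_m$, where
$$\Psi_mv=\big(\kappa_m^sP_{\lambda_m}v,\ P_{\lambda_m}\nabla_{\lambda_m,1}^sv,\ \dots,\ P_{\lambda_m}\nabla_{\lambda_m,d}^sv\big).$$

We call $k$ the *stamp* of the knot. Each knot belongs to the cell containing its stamp and its cube. Because $(\ell_m/\lambda_m)^d=\tau_m$, a complete cell with $m<M$ has $(d+2)\tau_m$ knots. A matrix indexed by knots has *range* $w$ if it couples only cells at most $w$ cells apart in every coordinate, including time.

Collect the knots at resolution $m$ as $W_m'u$, so that $W_M=I$. They are nested:
$$W_{m-1}=W_mU_m .$$
For $m<M$, we can take $\|U_m\|\le1$, with $U_m$ linking only knots that have equal stamps and lie within distance $C\ell_{m-1}$. Indeed, coarse cubes are unions of fine cubes, and the weights decrease on coarsening. Moreover, $\nabla_{\lambda_{m-1},i}$ is an average of translates of $\nabla_{\lambda_m,i}$ by multiples of $\lambda_m$. At the finest resolution, $U_M=W_{M-1}$ has bounded norm.

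### 3.3 The multi-resolution decomposition

Starting from $\Gamma_M=K$, define
$$S_m=\Gamma_m+U_mU_m',\qquad\Gamma_{m-1}=I-U_m'S_m^{-1}U_m\qquad(m=M,\dots,1).\tag{2}$$
The Woodbury formula gives $\Gamma_{m-1}^{-1}=I+U_m'\Gamma_m^{-1}U_m$ and
$$\Gamma_m^{-1}=S_m^{-1}+S_m^{-1}U_m\Gamma_{m-1}^{-1}U_m'S_m^{-1}.\tag{3}$$
Thus, for $m<M$, $\Gamma_m$ is the posterior precision of noisy versions of the knots:
$$\Gamma_m^{-1}=\Omega_m+W_m'K^{-1}W_m,\qquad\Omega_{M-1}=I,\quad\Omega_{m-1}=I+U_m'\Omega_mU_m .\tag{4}$$
Here $I\le\Omega_m\le MI$. The matrix $\Omega_m$ has bounded range and couples only equal stamps.

**Patches.** Fix a power of two $\rho$. Group the cells at resolution $m$ into *blocks* with $\rho$ cells per side, with the spatial side capped at $L$. The time intervals of the blocks, of length $T_m=\rho\tau_m$, are called *slabs*. Note that $T_{m-1}\ge4T_m$. The *patch* $b^+$ consists of the block $b$ and all adjacent blocks.

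With $1_b$ denoting coordinate projection and local inverses extended by zero, put
$$G_m=\sum_b1_b\,(S_m[b^+,b^+])^{-1}1_{b^+},\qquad Z_b=U_m'1_b\,(S_m[b^+,b^+])^{-1}1_{b^+}U_m .\tag{5}$$
The localized version of (2) is $\tilde\Gamma_M=K$ and $\tilde\Gamma_{m-1}=I-\sum_b\tilde Z_b$. Here $\tilde Z_b$ is defined like $Z_b$, with $\tilde\Gamma_m+U_mU_m'$ in place of $S_m$.

**Closing.** A block in slab $k$ at resolution $m\ge1$ is *open* from the start of that slab through time $(k+2)T_m$. It is then *closed*: we compute $\tilde Z_b$ by dense linear algebra and add it to a sparse array at resolution $m-1$. Each array retains only entries whose two stamps lie in its four most recent slabs. At resolution $M$, we retain the model matrices for the four most recent slabs.

**The coarsest resolution.** The matrix $\tilde\Gamma_0$ is block tridiagonal with respect to the slabs at resolution $0$. When slab $k+1$ begins, we eliminate slab $k-1$ by one step of block Gaussian elimination, and store the resulting correction to slab $k$. Slabs $k$ and $k+1$ form the *window*, which we treat as a single patch. Let $S_0$ be the Schur complement of the exact $\Gamma_0$ onto the window.

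### 3.4 Details of the update step

Call a knot at resolution $m$ *recent* if its stamp exceeds $t-T_m$. Identity (3) leads to the following procedure.

> **Algorithm 2: Product of $\Sigma_{t|t}$ with a vector $v$.**
>
> 1. Let $g_M$ equal $v$ at time $t$ and zero earlier. For $m=M,\dots,1$, compute $g_{m-1}=U_m'G_mg_m$.
> 2. Solve $S_0z_0=g_0$ on the window.
> 3. For $m=1,\dots,M$, compute the recent entries of $z_m=G_m(g_m+U_mz_{m-1})$.
>
> Return the time-$t$ entries of $z_M$.

This requires solving linear systems on patches of open blocks. At resolution $M$ we solve them directly. At coarser resolutions, refactoring at every time would be too expensive, so we iterate.

To multiply by a patch matrix at resolution $m<M$, we use $\Gamma_m\approx I-\sum_{b'}Z_{b'}$, where $b'$ runs over blocks at resolution $m+1$. Closed terms are read from the array. Each relevant open term takes one recursive patch solve. We then add the term $U_mU_m'$ if $m\ge1$, or apply the stored elimination correction if $m=0$.

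Each patch keeps a preconditioner $Y$ from one call, and one time step, to the next. Suppose its matrix $S$ has dimension at most $N$ and eigenvalues in $[1/\chi,\chi]$, with $\chi\ge2$. Initially $Y=I/\chi$ and a counter $j$ is zero. New coordinates are appended to $Y$ with diagonal entry $1/\chi$. Put $j_*=\lceil N\log_2(3\chi^2)\rceil+1$ and $\varsigma_j=(1+j/j_*)/\chi$. Let $\delta$ be a working tolerance.

> **Algorithm 3: Solution of $Sx=g$ on a patch.** Start at $x=0$. Repeatedly compute $r=g-Sx$, $v=Y^{-1}r$ and $w=Sv$, using the approximate products.
>
> - If $v'w\le4v'r$, take a *descent step*: $x\leftarrow x+v/5$.
> - Otherwise take a *learning step*: put $e=w+\varsigma_jv-r$, set $Y\leftarrow Y+ee'/(v'e)$, and increase $j$ by one.
>
> Stop after $C\log(1/\delta)$ descent steps.

Only $Y^{-1}$ is stored, and it is updated by the Sherman–Morrison formula.

## 4 Properties of the space-time multi-resolution filter

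We write $\tilde O$ to hide a factor $C_MJ^C\log^{C_M}(1/\delta)$, in which the exponent of $J$ does not depend on $M$. A quantity is *negligible* if it is at most $\delta\{n\Theta\log(1/\delta)\}^{C_M}$. We will take $\delta$ to be a large fixed power of $\varepsilon/(n\Theta)$.

### 4.1 Approximation accuracy

The first result says that the knots screen the posterior, uniformly over designs and over time.

**Proposition 1.** *Under Assumptions 1, 2(a) and 3, the following hold for every $t$.*

1. *For $m<M$ and $\delta\in(0,1/2)$, $\Gamma_m$ is within $\delta$ in norm of a symmetric matrix of range $C_Mr_Q\log^2(1/\delta)$.*
2. *For some $\chi\le C_MJ^C$, the eigenvalues of $S_1,\dots,S_{M-1}$ and of $S_M-V$ lie in $[1/\chi,\chi]$. Those of $\Gamma_0$ and $S_0$ lie in $[(n\Theta)^{-C_M},1]$.*
3. *The matrices $S^t$ of a fixed patch at a resolution $m<M$ increase with time: $S^t\oplus0\le S^{t+1}$.*

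**Proposition 2.** *Under the same assumptions, there is $\rho=\tilde O(1)$ such that $\|G_m-S_m^{-1}\|$, $\|\tilde\Gamma_m-\Gamma_m\|$ and $\|\tilde Z_b-Z_b\|$ are negligible, uniformly in $t$. When a block closes, $\tilde Z_b$ can be computed from the stored quantities, and it never changes afterwards. The same is true of each elimination step at resolution $0$.*

### 4.2 Computational complexity

New observations can change a patch matrix by a perturbation of full rank. Monotonicity nevertheless limits the total number of learning steps.

**Proposition 3.** *Let $S^1,S^2,\dots$ be symmetric matrices on increasing index sets of sizes $N_t\le N$, with eigenvalues in $[1/\chi,\chi]$ and $S^t\oplus0\le S^{t+1}$. Suppose products $S^tv$ are available with error at most $\delta'|v|$, where $\delta\le\delta'\le(\chi N)^{-C}$. Then Algorithm 3 solves each system with error at most $C\chi^2\delta'|g|$. All calls up to time $t$ together take $O(N_t\log\chi)$ learning steps.*

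Dense matrices on the current cells at resolution $m$ have a total size of order
$$\frac n{\ell_m^d}\,\tau_m^2=n\lambda_m^{p-d}\le n^\theta .\tag{6}$$
The main theorem states that this quantity governs both memory and time.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every $\eta>0$ there is a constant $C_\eta$ with the following property. For every $\varepsilon\in(0,1/2)$, let*
$$\mathcal C=C_\eta\,n^{\theta+\eta}\log^{C_\eta}(n\Theta/\varepsilon),\qquad\theta=\max\{1,2p/(p+d)\}.$$
*Then there is a deterministic filter such that:*

1. *It is $\varepsilon$-accurate.*
2. *At any time $t$, given any $v$, it returns $z$ with $|\Sigma_{t|t}^{-1/2}(z-\Sigma_{t|t}v)|\le\varepsilon|\Sigma_{t|t}^{1/2}v|$.*
3. *It stores at most $\mathcal C$ numbers.*
4. *For every $t\le T$, the first $t$ steps, together with any $k$ covariance products requested during them, take at most $(t+k)\mathcal C$ arithmetic operations.*

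### 4.3 A matching lower bound on memory

**Theorem 2.** *Fix $d$, an even $p$, and $\nu>0$. Let $A_t=I-D/(2\|D\|)$, let $Q_t=Q$ be Matérn with $\kappa=1/L$, and let $T=\Theta=n$. There is $C$ such that, for large $n$, every deterministic $n^{-C}$-accurate filter needs at least $n^\theta/\log^Cn$ bits of memory. This holds even if all data are $0$ or $1$ and all observation precisions are at most $1$.*

The bound applies to any representation of the past, and to filters that output only means. Theorem 1 counts numbers rather than bits, but for bounded data its stored numbers can be rounded to logarithmically many bits (Appendix A.5). The memory exponents therefore match.

For diffusion, $\theta=4/3$ when $d=1$ and $\theta=1$ when $d\ge2$. In particular, an MRF on the circle that stores $O(nN)$ numbers of polylogarithmic length needs $N\ge n^{1/3-o(1)}$ to reach the accuracy in Theorem 2. For fourth-order hyperdiffusion, $\theta=8/5,\ 4/3,\ 8/7$ in dimensions $1,2,3$.

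### 4.4 Forecasting, sampling and smoothing

A forecast is a run whose last steps contain no observations, so Theorem 1 covers it.

If $(\tilde x,\tilde y)$ is simulated from the model, then $\mu_{t|t}(y)+\tilde x_t-\mu_{t|t}(\tilde y)$ has the filtering distribution. Beyond the simulation, each such sample needs one more covariance product per step. This is the perturbed-observation construction (Burgers et al., 1998), without sampling error in the gain.

The decomposition also gives a deterministic smoother.

**Proposition 4.** *Under Assumptions 1–3 with $T<\infty$, the product of $\operatorname{Cov}(x_{1:T}\mid y_{1:T})$ with a vector $g$ can be computed with error at most $\varepsilon|g|$ in $T\mathcal C$ operations. The choice $g=(H_t'R_t^{-1}y_t)_{t\le T}$ gives all smoothing means.*

## 5 Connections to existing methods

**Multi-resolution decompositions.** Recursive conditioning on knots comes from Katzfuss (2017) and Jurek and Katzfuss (2021). Their regions are disjoint and their knots are current point values. Ours overlap and include functionals of the past. Recursion (2), with noise added at each level, is the Gaussian block-spin recursion of lattice field theory (Bałaban, 1983). It is also close to the gamblet transform (Owhadi, 2017). The new ingredients are the increment and snapshot knots, their balance (6), and the on-line evaluation.

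**Localization.** We derive decay from a stable subspace decomposition, following Kornhuber and Yserentant (2016); see also Schäfer, Sullivan and Owhadi (2021). The matrix $G_m$ is a restricted additive Schwarz operator (Cai and Sarkis, 1999). We analyze it by the polynomial argument of Demko et al. (1984). The reduction of fractional smoothness to sums of Markov fields is in the spirit of Bonito and Pasciak (2015) and Bolin et al. (2024).

**Learning preconditioners.** The idea that an iteration either makes progress or improves its preconditioner is due to Dunagan and Harvey (2007). Vladu (2023) applied it to changing systems. Algorithm 3 is a version for increasing matrices of growing dimension, based on the classical symmetric rank-one update.

## 6 Conclusions and future work

For the dissipative models of Section 2, the memory exponent of high-accuracy filtering is $\max\{1,2p/(p+d)\}$. It does not depend on the Matérn smoothness. For advection–diffusion in two or more dimensions, the Kalman filter can be followed at almost linear amortized cost under arbitrary point observations.

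The results are asymptotic. The constants are large, and we have not implemented the filter. It supplies covariance products rather than all marginal variances at once. The lower bound uses weak observations and inverse-polynomial accuracy, and it does not settle the cost of constant accuracy. For $d<p$, we do not prove a matching lower bound on time. Physical boundaries, general initial covariances and advection-dominated models remain open.

## A Proofs

We work under Assumption 2(a) until Step 3 of Section A.5. Sums over $k$ run from $1$ to $t$. Define
$$|v|_m^2=v'(\kappa_m^2I+\Lambda)^sv,\qquad|v|_*^2=v'(\kappa^2I+\Lambda)^sv .$$
By Fourier analysis,
$$|v|_m^2\asymp\sum_{|\beta|\le s}\kappa_m^{2(s-|\beta|)}|\nabla^\beta v|^2\asymp\kappa_m^{2s}|v|^2+\sum_i|\nabla_i^sv|^2,$$
and likewise for $|\cdot|_*$. For $m<M$, put
$$E_m(u)=\sum_k\Big(|\partial u_k|_m^2+\tau_m^{-2}|u_k|_m^2+|Du_k|_m^2\Big).$$

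### A.1 Two energy estimates

**Lemma 1.** *If $c_0$ is small enough, then $u'K_0u+|W_m'u|^2\asymp E_m(u)$ for all $m<M$.*

*Proof.* We drop the subscript $m$ from $\lambda,\tau,\ell,\Psi,W$. Let
$$E_*(u)=\sum_k\big(|\partial u_k|_*^2+|Du_k|_*^2\big),\qquad f_k=\partial u_k+a_kDu_{k-1}.$$

*Step 1: $E_*(u)\asymp\sum_k|f_k|_*^2$.* With $v=Du_{k-1}$, Assumption 3.1 gives
$$\begin{aligned}u_k'Du_k-u_{k-1}'Du_{k-1}&=2v'(f_k-a_kv)+(f_k-a_kv)'D(f_k-a_kv)\\&\le-a_*^2|v|^2+C|v||f_k|+C|f_k|^2 .\end{aligned}$$
Summing yields $\sum|Du_{k-1}|^2\lesssim\sum|f_k|^2$. Since $\partial u_k=f_k-a_kDu_{k-1}$ and $D$ is bounded,
$$\sum_k\big(|\partial u_k|^2+|Du_k|^2\big)\lesssim\sum_k|f_k|^2 .\tag{7}$$
By the discrete Leibniz rule, $\nabla^\beta u$ solves an equation of the same form with a translate of $a_k$. Its right side is $\nabla^\beta f_k$ plus terms of norm at most $C\kappa^{|\beta|-|\beta'|}|D\nabla^{\beta'}u_{k-1}|$ with $|\beta'|<|\beta|$. Here we used $1/L\le\kappa$. Applying (7), multiplying by $\kappa^{2(s-|\beta|)}$, and inducting on $|\beta|\le s$ gives $E_*\lesssim\sum|f_k|_*^2$. The reverse bound holds because multiplication by $a_k$ is bounded in $|\cdot|_*$.

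*Step 2: $E_*(u)+|W'u|^2\asymp E_m(u)$.* For any sequence in a Hilbert space with $v_0=0$, telescoping over intervals of length $\tau$ gives
$$\tau^{-2}\sum_k|v_k|^2+\sum_k|\partial v_k|^2\asymp\tau^{-1}\sum_{\tau\mid k}|v_k|^2+\sum_k|\partial v_k|^2 .\tag{8}$$
We have $\nabla_{\lambda,i}=\Pi_i\nabla_i$, where $\Pi_i$ averages $\lambda$ consecutive shifts. Hence $|\Psi v|\lesssim|v|_m$, and (8) gives $E_*+|W'u|^2\lesssim E_m$.

For the converse we use the Poincaré inequality on cubes,
$$|v|\le|P_hv|+Ch|\Lambda^{1/2}v|.\tag{9}$$
For $j\ge1$, the last term is at most $\frac12|v|+Ch^j|\Lambda^{j/2}v|$. Taking $h=\ell$ and $j=s$ gives
$$|\partial u_k|_m^2\lesssim|\partial u_k|_*^2+\kappa_m^{2s}|P_\ell\partial u_k|^2 .\tag{10}$$
Next apply (9) with $h=\lambda$ to $v$ and to each $\nabla_i^sv$, using $|w-\Pi_i^sw|\lesssim\lambda|\nabla_iw|$. This gives $|v|_m\lesssim|\Psi v|+\lambda|\Lambda^{1/2}v|_m$. Interpolating as before, with $j=p$, we obtain
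$$|v|_m\lesssim|\Psi v|+\tau|Dv|_m .$$
Combining this with (8) for $\Psi u_k$ and with (10) yields
$$E_m(u)\lesssim E_*(u)+|W'u|^2+\sum_k|Du_k|_m^2 .$$
Finally, split the spectrum of $\Lambda^{1/2}$ at $\zeta/\ell$ and use $\ell^p\ge\tau$. For every $\zeta>0$ this gives
$$|Dv|_m^2\le C_\zeta|Dv|_*^2+\zeta^{2p}\tau^{-2}|v|_m^2 .$$
For small fixed $\zeta$, the last term is absorbed into $E_m$.

*Step 3: lower-order terms.* By Assumption 2(a), $u'K_0u\asymp\sum_k|f_k+F_ku_{k-1}|_*^2$. Since $\gamma\lambda\le c_0$,
$$|F_kv|_*\lesssim\sum_{j<p}\gamma^{p-j}|\Lambda^{j/2}v|_*\lesssim c_0\big(\tau^{-1}|v|_m+|Dv|_m\big).$$
Thus $\sum|F_ku_{k-1}|_*^2\lesssim c_0^2E_m(u)$. For small $c_0$, Steps 1 and 2 prove the lemma. ∎

**Lemma 2.** *For $m<M$ there is a nonnegative partition of unity $\{\phi_i\}$ in space and time, with boundedly overlapping supports that are each $O(1)$ cells wide, such that $\sum_iE_m(\phi_iu)\lesssim E_m(u)$.*

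*Proof.* In space, take periodic tensor B-splines $\psi_j$ of order $s+p+1$ and spacing $\ell_m$. They satisfy $\max|\nabla^\beta\psi_j|\lesssim\ell_m^{-|\beta|}$ for $|\beta|\le s+p$. Since $1/\ell_m\le\kappa_m$, the Leibniz rule and bounded overlap give $\sum_j|\psi_jv|_m^2\lesssim|v|_m^2$ and
$$\sum_j|D(\psi_jv)|_m^2\lesssim\sum_{i=0}^p\ell_m^{-2(p-i)}|\Lambda^{i/2}v|_m^2\lesssim|Dv|_m^2+\tau_m^{-2}|v|_m^2 .$$
Multiply the $\psi_j$ by temporal hat functions $h$ with spacing $\tau_m$. We have $\partial(hu)_k=h_k\partial u_k+(\partial h_k)u_{k-1}$ and $|\partial h_k|\le1/\tau_m$. The additional terms are therefore bounded by the middle term of $E_m$. ∎

### A.2 Proof of Proposition 1

*Part 1.* Put $K^\circ=K+W_mW_m'/M$. By Lemma 1, $u'K^\circ u$ is comparable to $E_m(u)+u'Vu$, within a factor $C_M$. Since $V$ couples no two distinct space-time sites and $\sum\phi_i^2\le1$, we have $\sum_i(\phi_iu)'V(\phi_iu)\le u'Vu$.

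Let $B$ be the sum of the inverses of the principal submatrices of $K^\circ$ on the supports of the $\phi_i$. Lagrange multipliers give
$$u'B^{-1}u=\min\Big\{\sum_iu_i'K^\circ u_i:\ u=\sum_iu_i,\ \operatorname{supp}u_i\subset\operatorname{supp}\phi_i\Big\}.$$
Lemma 2 now gives $B^{-1}\le C_MK^\circ$. Conversely, each term of $E_m(u)+u'Vu$ has a bounded stencil, which meets boundedly many supports. Hence $K^\circ\le C_MB^{-1}$.

For a suitable constant $\omega>0$, the series
$$(K^\circ)^{-1}=\sum_{j\ge0}(I-\omega BK^\circ)^j\,\omega B$$
therefore converges. Its remainder $X$ after $j$ terms satisfies $\|(K^\circ)^{1/2}X(K^\circ)^{1/2}\|\le e^{-j/C_M}$. Since $W_mW_m'\le MK^\circ$, we get $\|W_m'XW_m\|\le Me^{-j/C_M}$. Each factor $BK^\circ$ has range $O(r_Q)$. It follows that
$$\Gamma^\circ:=(MI+W_m'K^{-1}W_m)^{-1}=M^{-1}I-M^{-2}W_m'(K^\circ)^{-1}W_m$$
is within $e^{-j/C_M}$ of a symmetric matrix of range $O(r_Qj)$.

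By (4),
$$\Gamma_m=\sum_{i\ge0}\Gamma^\circ\{(MI-\Omega_m)\Gamma^\circ\}^i,\qquad\|(MI-\Omega_m)\Gamma^\circ\|\le1-1/M .$$
Truncating both series after $C_M\log(1/\delta)$ terms proves Part 1.

*Part 2.* Lemma 1 shows that $S_M-V=K_0+W_{M-1}W_{M-1}'$ is comparable to $E_{M-1}$. Also $J^{-C}|u|^2\lesssim E_{M-1}(u)\lesssim|u|^2$.

For $m<M$, (4) gives $\Gamma_m\le I$ and
$$z'\Gamma_mz=\min_u\big\{u'Ku+e'\Omega_m^{-1}e\big\},\qquad e=z-W_m'u .\tag{11}$$
Let $1\le m<M$. We have $E_m\le J^CE_{m-1}$ and $W_{m-1}'u=U_m'(z-e)$. Applying Lemma 1 at both resolutions gives
$$|z|^2\lesssim|e|^2+E_m(u)\lesssim J^C\big(|e|^2+u'K_0u+|U_m'z|^2\big).$$
At the minimizer in (11), the right side is at most $MJ^Cz'S_mz$. Also $S_m\le2I$.

Finally, $\|K^{-1}\|\le\|K_0^{-1}\|\lesssim\Theta^2L^{2s}$. Together with (4), this bounds $\Gamma_0$. Its Schur complement $S_0$ inherits the bounds.

*Part 3.* The matrix $\Omega_m$ couples only equal stamps. Passing from $t$ to $t+1$ therefore only adds nonnegative terms to the objective in (11). The same is true of $|U_m'z|^2$. The resulting inequality is preserved by taking principal submatrices, and by minimizing over the fixed set of coordinates that precede the window. ∎

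### A.3 Proof of Proposition 2

Blocks are disjoint and patches overlap boundedly. Hence, for any matrices $X_b$,
$$\Big\|\sum_b1_bX_b1_{b^+}\Big\|\le3^{(d+1)/2}\max_b\|X_b\|.\tag{12}$$

Write $S_m=V_*+X$, with $V_*=V$ if $m=M$ and $V_*=0$ otherwise. By Proposition 1, $X$ has spectrum in $[1/\chi,\chi]$. It is also within $\delta$ of a symmetric matrix $\bar X$ of range $w=\tilde O(1)$, because $U_mU_m'$ has range $O(J^{p+d})$. Replacing $X$ by $\bar X$ changes the global inverse, and each patch inverse, by $O(\chi^2\delta)$.

In the expansion
$$(V_*+\bar X)^{-1}=\sum_{j\ge0}\big\{(V_*+2\chi I)^{-1}(2\chi I-\bar X)\big\}^j(V_*+2\chi I)^{-1},$$
the matrix in braces has range $w$ and norm at most $1-1/(4\chi^2)$. The same expansion holds on each patch. On the rows in $b$, the two expansions agree for $j<\rho/w$. Take $\rho$ to be the smallest power of two above $Cw\chi^2\log(\chi/\delta)$. Then (12) shows that $\|G_m-S_m^{-1}\|$ is negligible.

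Let $\Delta_m=\|\tilde\Gamma_m-\Gamma_m\|$, so that $\Delta_M=0$. If $\Delta_m\le1/(2\chi)$, using $\tilde\Gamma_m$ changes each patch inverse by at most $2\chi^2\Delta_m$. By (12),
$$\Delta_{m-1}\le C\chi^2\Delta_m+C\|G_m-S_m^{-1}\| .$$
There are only $M$ such steps, so all the stated errors are negligible.

Now let $b$ lie in slab $k$, so that its patch has stamps at most $(k+1)T_m$. If $m=M$, then $\tilde Z_b$ involves the model only up to time $(k+1)T_M+1$. If $m<M$, the nonzero rows of a finer term $\tilde Z_{b'}$ have stamps no earlier than the start of $b'$. Every term that contributes to the patch therefore comes from a slab ending by time $(k+1)T_m$. It was closed by time $(k+1)T_m+2T_{m+1}<(k+2)T_m$. The required entries lie in slabs $k-1,k,k+1$, which are still stored. Induction from fine to coarse resolutions proves the claim about closing.

At resolution $0$, nonzero entries join stamps less than $2T_1$ apart, so $\tilde\Gamma_0$ is block tridiagonal. Every term with a row or column in slab $k-1$ is closed by time $(k-1)T_0+3T_1<kT_0$. This is before that slab is eliminated. ∎

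### A.4 Proof of Proposition 3

We show that, as long as $j\le j_*$,
$$I/\chi\le Y\le S+\varsigma_jI\le3S.\tag{13}$$
This holds initially. By monotonicity, it is preserved when $t$ increases and coordinates are appended.

Consider a learning step, and normalize so that $|v|=1$. Let $X=S+\varsigma_jI-Y\ge0$. Then $|e-Xv|\le\delta'$ and $|Xv|\le3\chi$. The test that triggered the step gives $v'e\ge3v'Yv\ge3/\chi$. Consequently
$$\frac{ee'}{v'e}\le\frac{Xvv'X}{v'Xv}+C\chi^4\delta'I\le X+\frac{I}{\chi j_*},$$
where the last step uses the Cauchy–Schwarz inequality and the bound on $\delta'$. This proves (13) for $j+1$.

The step multiplies $\det Y$ by
$$1+\frac{e'Y^{-1}e}{v'e}\ge1+\frac{v'e}{v'Yv}\ge4 .$$
Appending coordinates leaves $\det(\chi Y)$ unchanged, and (13) gives $\det(\chi Y)\le(3\chi^2)^{N_t}$. Thus $j\le N_t\log_4(3\chi^2)<j_*$ throughout.

In a descent step, $v'Sv\le5v'Yv$. The computed $r$ is the exact residual for a right side $g+e_0$ with $|e_0|\le\delta'|x|$. The squared $S$-norm distance to the solution for that right side is $r'S^{-1}r$. The step decreases it by
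$$\tfrac25v'r-\tfrac1{25}v'Sv\ge\tfrac15r'Y^{-1}r\ge\tfrac1{15}r'S^{-1}r .$$
With $x_*=S^{-1}g$, it follows that
$$|x_{\rm new}-x_*|_S\le\sqrt{14/15}\,|x-x_*|_S+2\chi^{1/2}\delta'|x| .$$
Since $|x|\le\chi^{1/2}|x-x_*|_S+\chi|g|$, iteration gives the stated error. ∎

### A.5 Proof of Theorem 1

*Step 1: covariance products.* Suppose $g_m$ is supported on recent knots. Every block whose patch meets this support is open, and its stamps exceed $t-3T_m\ge t-T_{m-1}$. Hence $g_{m-1}$ is also supported on recent knots.

Likewise, the recent entries of $z_m$ involve only open blocks, whose patches have stamps above $t-3T_m$. They therefore require only recent entries of $z_{m-1}$. The window contains all recent knots at resolution $0$, and $S_0^{-1}$ is the corresponding principal submatrix of $\Gamma_0^{-1}$. With exact patch solves, Algorithm 2 thus evaluates (3) with $G_m$ in place of $S_m^{-1}$.

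By Proposition 2, a product with a patch matrix has negligible relative error if the solves at the next finer resolution do. This includes resolution $0$. There, successive elimination produces exactly the Schur complement of $\tilde\Gamma_0$. It is negligibly far from $S_0$, because $\|\Gamma_0^{-1}\|\le(n\Theta)^{C_M}$.

Propositions 1 and 3 then show that the solves at this resolution have negligible relative error. Induction over the $M$ resolutions proves that Algorithm 2 returns $\Sigma_{t|t}v$ up to a negligible multiple of $|v|$. No bound in this argument depends on $t$.

*Step 2: cost.* Let $n_m\le n/\ell_m^d$ be the number of blocks in one slab at resolution $m$, with $n_0=1$. A patch has $\tilde O(\tau_m)$ knots, and $\tilde Z_b$ has $\tilde O(\tau_m)$ nonzero rows and columns. The arrays and preconditioners at resolution $m$ therefore occupy $\tilde O(n_m\tau_m^2)$ numbers. By (6), this is $\tilde O(n^\theta)$.

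Closing a slab costs $\tilde O(n_m\tau_m^3)$ and happens at most $t/T_m$ times by time $t$. The total is $\tilde O(tn^\theta)$. The same holds for elimination at resolution $0$.

It remains to count iterations. Let $\mathsf s_m$ and $\mathsf i_m$ be the total numbers of solves and of iterations at resolution $m$ up to time $t$, each divided by $n_m$. There are $\tilde O(n_mt)$ knots with stamp at most $t$, and each lies in boundedly many patches. Proposition 3 therefore gives
$$\mathsf i_m\le C\log(1/\delta)\,\mathsf s_m+\tilde O(t).$$
At most three slabs are open at each resolution. One iteration at resolution $m$ therefore requests $O(n_{m+1}/n_m)$ solves at resolution $m+1$. Algorithm 2 is called $t+k$ times, so
$$\mathsf s_0\le t+k,\qquad\mathsf s_{m+1}\le C(\mathsf i_m+t+k).$$
The multipliers in these recursions contain no power of $J$. Hence $\mathsf s_m,\mathsf i_m=\tilde O(t+k)$ for all $m$.

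Excluding recursive calls, an iteration costs $\tilde O(\tau_m^2)$. So does transferring the input and output of a solve. A direct solve at resolution $M$ costs $\tilde O(1)$. By (6), the total cost is $\tilde O((t+k)n^\theta)$.

*Step 3: Matérn innovations.* Let $\mathrm B$ denote the beta function. For $y>0$,
$$y^{-\alpha}=\mathrm B(s-\alpha,\alpha)^{-1}\int_{\mathbb R}e^{(s-\alpha)u}(y+e^u)^{-s}\,du .$$
We use the following bound (Trefethen and Weideman, 2014, Thm. 5.1). Suppose a function is analytic and decays uniformly in $|\operatorname{Im}u|<a$, with $L^1$ norm at most $I_0$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2I_0/(e^{2\pi a/h}-1)$.

Here we can take $a=\pi/2$ and $I_0\lesssim y^{-\alpha}$. A step $h\asymp1/\log(1/\delta)$ thus gives relative error $\delta$, uniformly in $y$. Summing over the terms of $q_\alpha$, we obtain, to relative error $\delta$,
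$$q_\alpha(\xi;\kappa)\approx\mathrm B(s-\alpha,\alpha)^{-1}\sum_{j\in\mathbb Z}he^{(s-\alpha)jh}q_s(\xi;k_j),\qquad k_j^2=\kappa^2+e^{jh}.$$
The terms with $jh<-u_0$ sum to $O(L^{2s}e^{-(s-\alpha)u_0})$. Those with $jh>u_0$ sum to $O(e^{-\nu u_0})$, because $q_s(\xi;k_j)\lesssim k_j^{d-2s}$ for $k_j\ge1$. As $q_\alpha\ge c$, it suffices to keep $O(\log^2(n/\delta))$ terms.

We next approximate each term by a Markov covariance. Put $f=k_j^2+\sum_i\xi_i^2$, write $q_s(\xi;k_j)=f^{-s}+g$, and define
$$\pi_j(\xi)=\frac{(1+k_j)^{d-2s}}{q_s(\xi;k_j)}=\frac{(1+k_j)^{d-2s}f^s}{1+f^sg}.$$
On $[-\pi,\pi]^d$ we have $1+f^sg\asymp(1+k_j)^d$. Hence $\pi_j\asymp(\min\{k_j,1\}^2+|\xi|^2)^s$.

On a fixed complex neighborhood of this cube, $1+f^sg$ is analytic and $O((1+k_j)^d)$. By Cauchy's estimate, its modulus stays above $c(1+k_j)^d$ on a smaller fixed neighborhood. The periodic function $\pi_j$ is therefore analytic and bounded in a strip that does not depend on $j$. Truncating its Fourier series at degree $r_Q=O(\log(n/\delta))$ changes it by relative error $\delta$. The truncated symbol is that of a precision matrix as in Assumption 2(a), with uniform comparison constants and this larger stencil.

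We have thus found $\tilde Q_t=\sum_jc_j^2Q_{t,j}$, with $c_j\lesssim1$ and Markov $Q_{t,j}$, such that
$$(1-C\delta)Q_t\le\tilde Q_t\le(1+C\delta)Q_t .$$
These inequalities pass to $K_0^{-1}$, then to $(K_0+V)^{-1}$, and so to $\Sigma_{t|t}$.

Represent the approximate model as $x_t=\sum_jc_jx_t^{(j)}$, where the components are independent and have evolution matrices $A_t$ and innovation covariances $Q_{t,j}$. Give each component its own knots on the common cells. Lemmas 1 and 2 apply to each component, with constants independent of $r_Q$.

The stacked matrix $V$ is positive semidefinite and polynomially bounded, and it couples only components at the same space-time site. These are the only properties of $V$ used above. The radius $r_Q$ and the number of components enter the costs polynomially. Steps 1 and 2 therefore also hold under Assumption 2(b).

*Step 4: means.* The eigenvalues of $Q_t$, $\Sigma_{t|t-1}$ and $\Sigma_{t|t}$ lie in $[(n\Theta)^{-C},(n\Theta)^C]$. Thus $A_t\Sigma_{t-1|t-1}A_t'\le(1-\vartheta)\Sigma_{t|t-1}$ with $\vartheta=(n\Theta)^{-C}$. The mean recursion has transition matrix $\Phi_t=\Sigma_{t|t}\Sigma_{t|t-1}^{-1}A_t$, and
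$$\Phi_t'\Sigma_{t|t}^{-1}\Phi_t\le A_t'\Sigma_{t|t-1}^{-1}A_t\le(1-\vartheta)\Sigma_{t-1|t-1}^{-1}.$$
Put $\bar y_t=\max_{k\le t}|R_k^{-1/2}y_k|$. This contraction gives $|\mu_{t|t}|\le(n\Theta)^C\bar y_t$. For $e_t=|\Sigma_{t|t}^{-1/2}(\hat\mu_{t|t}-\mu_{t|t})|$, it then gives
$$e_t\le(1-\vartheta/2)e_{t-1}+\delta''(e_{t-1}+\bar y_t),$$
with $\delta''$ negligible. Hence $e_t\le4\delta''\bar y_t/\vartheta$.

Since $J\le n^{1/M}$, we can choose $M$ so that the factor $J^C$ is at most $n^\eta$. We then take $\delta=\{\varepsilon/(n\Theta)\}^{C'}$ with $C'$ sufficiently large, depending on $M$. This proves all four claims. ∎

*Remark on precision.* Rounding a stored model matrix, closed term or elimination correction adds one more negligible perturbation to the corresponding $\tilde\Gamma_m$. Rounding $Y^{-1}$ after a learning step is absorbed by the increase in $\varsigma_j$ and the slack in $j_*$. Rounding the mean is covered by the contraction in Step 4. For bounded data, $O(\log(1/\delta))$ bits per stored number are therefore enough.

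### A.6 Proof of Theorem 2

Write $A$ for the common evolution matrix. Its eigenvalues lie in $[1/2,1]$, and those of $Q$ lie in $[c,n^C]$. By Poisson summation, $Q$ is $L^{2\nu}$ times the periodization of a fixed positive Matérn function of $x/L$. In particular, every entry of $Q$ is at least $c$.

*The case $d\ge p$.* Observe all sites at time $1$ with unit variance and $y_1\in\{0,1\}^n$, and observe nothing at time $2$. The vectors $\mu_{2|2}=AQ(Q+I)^{-1}y_1$ are $c$-separated. The filter therefore needs $n$ bits.

For $d<p$, choose $N=\lfloor n^{p/(p+d)}/\log^Cn\rfloor$ so that there are sites $g_1,\dots,g_N,h_1,\dots,h_N$ at mutual distances at least $N^{1/p}\log^2n$. We will encode $N^2$ bits in the design at times $1,\dots,N$, and recover them at time $t_*=2N$.

*Step 1: kernel bounds.* The symbol of $A$ is $1-f$, where $c|\xi|^p\le f\le1/2$ on $[-\pi,\pi]^d$. For real $\zeta$ with $|\zeta|\le1$,
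$$|f(\xi+\mathrm i\zeta)-f(\xi)|\le C|\zeta|(|\xi|+|\zeta|)^{p-1}\le f(\xi)+C|\zeta|^p .$$
Thus $|1-f(\xi+\mathrm i\zeta)|\le1+C|\zeta|^p$. Shifting the Fourier contour by $N^{-1/p}$ and periodizing gives
$$|A^u(x,g)|\le C\exp\{-c\operatorname{dist}(x,g)/N^{1/p}\},\qquad u\le3N .\tag{14}$$
We also have
$$A^u(x,g)\ge1/(2n)\qquad\text{if }u\ge N\text{ and }|x-g|_1\le p/2 .\tag{15}$$
Indeed, in the Fourier sum the zero frequency contributes $1/n$. The frequencies with $|\xi|_\infty\le2/p$ contribute nonnegative terms, and the rest contribute $O(e^{-cN})$.

For a site $g$, let $X_g=e_g'Q^{-1}x_{t_*}$. Because $A$ and $Q$ commute, the prior covariance of $X_g$ with $x_t(x)$, for $t\le N$, is
$$\psi_g(t,x)=\sum_{k=1}^tA^{t_*+t-2k}(x,g).$$
By (15), this is at least $1/(2n)$ for $|x-g|_1\le p/2$. If $g$ is one of the chosen sites, then by (14), $\psi_g$ is smaller than every fixed power of $1/n$ near all the other chosen sites. We call such quantities *tiny*.

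*Step 2: the designs.* Let $\omega_{tj}$ be the coefficient vector of the functional
$$w_t(h_j)=x_t(h_j)-(Ax_{t-1})(h_j).$$
It is supported in the tube $\mathcal T_j=\{(t,x):1\le t\le N,\ |x-h_j|_1\le p/2\}$. Given bits $v\in\{0,1\}^{N\times N}$, define a diagonal space-time matrix $\Xi$ as follows:

- It equals $1$ at the points $(i,g_i)$, $i\le N$. These points describe one moving sensor.
- On $\mathcal T_j$ it equals $1+(4n)^{-1}\sum_tv_{tj}\,\omega_{tj}/\psi_{h_j}$, with entrywise division.
- It is zero elsewhere.

The entries of $\sum_tv_{tj}\omega_{tj}$ are at most $2$ in absolute value, so $0\le\Xi\le2I$. We use the design $V=\vartheta\,\Xi$, where $\vartheta=n^{-C_1}$, and set all data to zero.

*Step 3: different bits give different covariances.* Since $\|K_0^{-1}\|\le n^C$, expanding $(K_0+\vartheta\Xi)^{-1}$ gives
$$\operatorname{Cov}(X_{g_i},X_{h_j}\mid y_{1:N})=\operatorname{Cov}(X_{g_i},X_{h_j})-\vartheta\,\psi_{g_i}'\Xi\psi_{h_j}+\vartheta^2(\Xi\psi_{g_i})'K_0^{-1}(\Xi\psi_{h_j})+O(\vartheta^3n^{C}),$$
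where $C$ does not depend on $C_1$. The first term does not depend on $v$, and the second is tiny. Up to tiny vectors,
$$\Xi\psi_{g_i}=\psi_{g_i}(i,g_i)\,e_{(i,g_i)},\qquad\Xi\psi_{h_j}=1_{\mathcal T_j}\psi_{h_j}+\frac1{4n}\sum_tv_{tj}\omega_{tj}.$$
Up to a tiny error, the part of the third term that depends on $v$ is therefore
$$\frac{\vartheta^2}{4n}\,\psi_{g_i}(i,g_i)\sum_{t\le i}v_{tj}\,(A^{i-t}Q)(g_i,h_j).\tag{16}$$
The sum stops at $i$ because later innovations are independent of $x_i$.

Suppose two bit arrays differ in column $j$, and let $i$ be the first row in which they differ there. Their values of (16) differ by
$$\frac{\vartheta^2}{4n}\,\psi_{g_i}(i,g_i)\,Q(g_i,h_j)\ge\frac{c\vartheta^2}{n^2}.$$
For large $C_1$, this dominates the cubic remainder and the tiny terms. The $2^{N^2}$ matrices $\Sigma_{t_*|t_*-1}$ are thus pairwise $n^{-C_2}$-separated, for some $C_2$.

*Step 4: the means reveal the covariance.* Write $P=\Sigma_{t_*|t_*-1}$. At time $t_*$, observe the value $1$ at a single site $x$, with unit variance. The filtering mean is $\mu=Pe_x/(1+P_{xx})$. Hence $Pe_x=\mu/(1-\mu_x)$, with $1-\mu_x\ge n^{-C}$.

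If two designs leave the filter in the same memory state at time $t_*-1$, its outputs agree for every choice of $x$. For an $\varepsilon$-accurate filter, the two matrices $P$ then differ by at most $\varepsilon n^C$. This contradicts Step 3 when $\varepsilon$ is a sufficiently small inverse power of $n$. The filter therefore needs at least $N^2\ge n^{2p/(p+d)}/\log^Cn$ bits. ∎

### A.7 Proof of Proposition 4

At the fixed time $T$, compute all patch inverses and all $\tilde Z_b$ directly, from fine to coarse resolutions. A patch has $\tilde O(\min\{T,\tau_m\})$ knots, and there are $n_m\lceil T/T_m\rceil$ patches. The cost is therefore $\tilde O(Tn_m\tau_m^2)=\tilde O(Tn^\theta)$. Solving the block-tridiagonal system with matrix $\tilde\Gamma_0$ has the same cost bound.

Now evaluate (3) on all blocks, using the computed patch inverses. By Propositions 1 and 2 and by (12), the error is a negligible multiple of $|g|$. Step 3 of Section A.5 covers Matérn innovations. Choose $M$ and $\delta$ as in the proof of Theorem 1. ∎
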